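# What Mimic and Classify Can Identify: A Complete Criterion for Causal Graphs with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from a causal model with graph $G$, a candidate graph $H$ can be tested in two steps: (a) *mimic* the data with a generator wired according to $H$, and (b) *classify* real against generated samples. With generators of unlimited size, this cannot separate observationally equivalent graphs. We determine what it identifies when the generator is small, for arbitrary acyclic graphs with hidden variables.

We give a graphical criterion $G\preceq H$, checkable in polynomial time, and prove an all-or-nothing theorem. If the criterion holds, every model on $G$ is mimicked exactly on $H$ with a few calls to its mechanisms. If it fails, then for almost all mechanisms with sufficiently long outputs, every generator of subexponential size has exponentially small overlap with the data, however it was trained.

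We describe the resulting equivalence classes completely. They determine which sets of variables have a hidden common cause, and the direction of every unconfounded edge. The main theorem is unconditional and treats mechanisms as black boxes. Under a strong one-wayness assumption, the same criterion is exact when mechanisms, generators and classifiers are all polynomial-size circuits.

## 1 Introduction

Conditional independence (CI) tests are mostly run in order to learn a causal graph. Sen, Shanmugam, Asnani, Rahimzamani and Kannan [17] build such a test from a generator and a classifier, and name causal inference as its intended use. Their generator draws $Y$ from $Z$ without looking at $X$, so the hypothesis is expressed by its wiring. Any causal graph can be expressed in this way, which leads to the following problem: *for which graphs $G$ and $H$ can data produced on $G$ be mimicked by a small generator wired according to $H$?* We look for an answer that meets four requirements.

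**(C1) Beyond Markov Equivalence:** It should say exactly which graphs can be told apart, including graphs with the same CI relations.

**(C2) Hidden Variables:** Both graphs may contain hidden nodes in any arrangement.

**(C3) General Mechanisms:** It should not rest on linearity or additive noise.

**(C4) Loose Mimics:** It should cover generators that merely overlap the data distribution, since [17] proposes to work with these.

### 1.1 Prior Art

CI relations identify a graph at best up to Markov equivalence [22], and they cannot be tested without assumptions [18, 21]. Hidden variables bring further equality and inequality constraints. Some sufficient rules are known for one graph to realize all the distributions of another [6, 11]. The full order has been worked out for three observed variables and in part for four [1]. Neural networks of unlimited size can express any causal model, so they inherit these limits [25].

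The usual way to obtain **(C1)** is to give up **(C3)**. Linear non-Gaussian models are identifiable [19], also with confounding when the graph is bow-free [23]. Additive noise models are identifiable under suitable conditions [15]. Entropic causal inference identifies unconfounded graphs with random mechanisms and low-entropy noise [5].

Another line of work uses complexity. Janzing and Schölkopf [12] suggest that it can reveal causal direction, and it is folklore that a one-way function orients a single edge. Lopez-Paz and Oquab [14] orient a pair of variables with a conditional GAN and a classifier. Generators wired by a graph appear in [9, 13], and [9] relies on limited capacity to compare Markov equivalent graphs. These are the methods closest to ours. We know of no characterization of what they can identify. Cryptography shows that the answer for bounded algorithms can differ sharply from the statistical one [3, 10].

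We therefore ask: ***Which features of a causal graph are revealed by the size of the generator needed to mimic it, and is a loose mimic any cheaper than an exact one?***

### 1.2 Main Contributions

**A Complete Criterion:** Theorem 1 in Section 3 decides, for every pair of graphs with hidden variables, whether one can cheaply mimic the other **(C2)**. Its lower bound holds for almost all lookup-table mechanisms with long outputs **(C3)**.

**All or Nothing:** Either an exact mimic is cheap, or every small generator has exponentially small overlap with the data **(C4)**. This holds for any noise distributions in the generator and any training procedure.

**Equivalence Classes:** Theorem 2 in Section 3.3 gives a complete invariant **(C1)**. Interventions reveal at most the visible parents and the confounded sets of a graph [2]. Generator size reveals all the confounded sets, and all the parents except possibly within certain confounded pairs.

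**Small Classifiers:** Section 4 proves the criterion for ordinary circuits under a hardness assumption, with a polynomial sample bound. For separating bow-free graphs, any one-way function suffices.

## 2 Our Approach: Mimic a Graph and Classify

All graphs are finite, directed and acyclic. They share a set $V$ of $d\ge2$ observed nodes. The other nodes are hidden, and each has an observed descendant. We use three standard notions [6].

- The **visible parents** $\mathrm{pa}_G(v)$ of $v\in V$ are the other observed nodes that have a directed path to $v$ with hidden interior.
- For hidden $a$, $\mathrm{out}_G(a)$ is the set of observed nodes reached from $a$ by such a path. For observed $a$, $\mathrm{out}_G(a)=\{a\}$.
- A **face** is a subset of some $\mathrm{out}_G(a)$. Thus a set of two or more nodes is a face when it has a hidden common cause.

The visible parents and the faces form the **projection** of the graph. We write $v\leftrightarrow w$ for a hidden common parent of $v$ and $w$.

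**Data.** Let $G$ have node set $W$, with $|W|=N$, and let $\mathrm{in}(w)$ be the nodes with an edge into $w$. A model on $G$ has independent noises $\xi_w$ and mechanisms $f=(f_w)$:
$$X_w=f_w(X_{\mathrm{in}(w)},\xi_w).$$
We write $P_f$ for the law of $X_V$.

**Generators.** A generator on $H$ is a model on $H$ whose nodes run measurable algorithms, with independent noises of any laws. Any node may **call** any $f_w$ at arguments of its choice, and all other computation is free. The **cost** is the sum, over nodes, of the worst-case number of calls.

An observed node can recompute the hidden nodes that feed it. So a generator of cost at most $T$ can be written as
$$\tilde X_v=g_v^f(\tilde X_{\mathrm{pa}_H(v)},\lambda_v),\qquad v\in V. \tag{1}$$
Here $\lambda_v$ lists the noises of the nodes $a$ with $v\in\mathrm{out}_H(a)$, and $g_v$ is deterministic and makes at most $T$ calls. We write $Q_g$ for the law of $\tilde X_V$.

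**Classifiers.** The **overlap** of two laws is
$$\omega(P,Q)=\sum_x\min(P(x),Q(x))=1-D_{\mathrm{TV}}(P,Q).$$
The Bayes optimal classifier between them has error $\omega/2$.

> **Algorithm 1: Graph selection by Mimic and Classify**
>
> **Input:** the empirical law $P_n$ of $n$ samples; one candidate $H$ for each projection; finite classes $\mathcal G_H$ of generators and $\mathcal C$ of classifiers; a threshold $\tau$.
>
> 1. For each $H$, compute $\Delta(H)=\min_{g\in\mathcal G_H}\max_{C\in\mathcal C}\,[P_n(C=1)-Q_g(C=1)]$.
> 2. Accept $H$ if $\Delta(H)\le\tau$.
> 3. Return the accepted $H$ such that $H\preceq H'$ for every accepted $H'$, with $\preceq$ as in Definition 1 below.

We study what this algorithm identifies, and make no claim about its running time.

## 3 Theoretical Results with Bayes Optimal Classifiers

**Definition 1.** For $v\in V$, let $B(v)$ be the set of nodes of $G$ that have a directed path to $v$ in $G$ containing no node of $\mathrm{pa}_H(v)$. Paths of length zero count. For $u\in W$, put
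$$D(u)=\{v\in V: u\in B(v)\}.$$
We write $G\preceq H$ if every $D(u)$ is a face of $H$.

Informally, $B(v)$ is the part of $G$ that $v$ must recompute when it is given only its parents in $H$. The set $D(u)$ consists of the nodes that then need the noise of $u$. These sets are found by $d$ graph searches.

| $G$ | $H$ | Is $G\preceq H$? |
|---|---|---|
| $1\to2$ | $1\leftrightarrow2$ | Yes |
| $1\to2$ | $2\to1$ | No: $D(1)=\{1,2\}$ |
| $1\leftarrow u\to2$, with $u$ hidden | $1\to2$ | No: $D(u)=\{1,2\}$ |
| $1\to2\to3$ | $2\leftarrow1\to3$ and $2\leftrightarrow3$ | Yes |
| One hidden cause $u$ of $1,2,3$ | A complete DAG, plus a hidden cause for each pair | No: $D(u)=\{1,2,3\}$ |

In all five rows, an unlimited generator on $H$ can reproduce every discrete law from $G$.

**Theorem 1.**

*(a) If $G\preceq H$, then every model on $G$ has a generator on $H$ of cost at most $dN$ with $Q_g=P_f$.*

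*(b) Suppose $G\not\preceq H$. Let each $\xi_w$ be uniform on $\{0,1\}^k$, and let each $X_w$ take values in $\{0,1\}^b$ with $b\ge(N+1)k$. Fix integers $m,T\ge1$ and a family of at most $2^m$ generators on $H$ of cost at most $T$. Then, for all but a $2^{1-m}$ fraction of the mechanisms $f$, every generator $g$ in the family satisfies*
$$\omega(P_f,Q_g)\le 10\,(mT+1)^{N(d+1)}\,2^{-k/d}.$$

**Remark (training).** The bound is simultaneous over the family. It therefore covers a generator chosen with unlimited data and full knowledge of $f$. For networks with $s$ wires, $s$-bit weights and gates that call the mechanisms, both $m$ and $T$ are polynomial in $s$. Even an overlap of $2^{-k/(2d)}$ then requires $s\ge2^{\Omega(k/(Nd^2))}$.

**Remark (loose mimics).** Take $G$ to be $Y\to Z$. A mimic $p(z)q(y|z)$, as used in [17], is a generator on $Z\to Y$. For every polynomial-size $q$, its overlap with $p(y,z)$ is thus at most $\mathrm{poly}(k)\,2^{-k/2}$. The exponent is attained when both nodes guess $\xi_Y$ independently from a fixed set of size $2^{k/2}$. Filtering helps little in any graph, because accepting a $1/R$ fraction of the generated samples multiplies the overlap by at most $R$.

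Theorem 1(b) concerns almost all mechanisms of the stated form. Special mechanisms, such as linear Gaussian ones, can be mimicked on more graphs. Proofs omitted from the main text are in the appendices.

### 3.1 Agreement Without a Common Cause

We use the following case of Finner's inequality [7]. Let events $E_1,\dots,E_\delta$ be determined by independent random variables, with each variable used by at most $r$ of the events. Then
$$\Pr\Big(\bigcap_iE_i\Big)\le\prod_i\Pr(E_i)^{1/r}.$$
The inequality was applied to causal networks in [16], and [20] has a related entropy bound. We need its consequence for lists.

**Lemma 1.** *Suppose $D\subseteq V$ is not a face of $H$. For $v\in D$, let $L_v$ be a subset of a finite set $\Omega$, determined by $\lambda_v$, with $|L_v|\le M$. Then*
$$\sum_{t\in\Omega}\Pr(t\in L_v\text{ for all }v\in D)^{1-1/d}\le M.$$

### 3.2 Analysis of Small Generators

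Part (a) follows by recomputation. For part (b), we would like to show that each $v\in D(u)$ can list the value of $\xi_u$ from its own noise, and then apply Lemma 1.

For fixed $f$ this is false. The edges of $H$ carry long strings, and $v$ can combine them with its noise. For example, it can set $\xi_u$ to the sum of a private key and part of a parent's value. Conditioning on the parents' values does not help, because it makes the generator's noises dependent.

We therefore reverse the order of sampling. We first draw the node values and unrelated tables. Each choice of $\xi$ then specifies where those values are written into the tables. The inputs of every node are now fixed, and the generator's noises remain independent. As $\xi$ varies, a node's computation depends only on which of its calls land on rewritten entries. There are few such patterns, and they give the lists.

To account for training, we apply this argument to $m$ samples at once and bound the $m$th moment of the overlap. Using many instances to remove advice is a known device in cryptography; see [4].

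### 3.3 Equivalence Classes

Write $G\equiv H$ if $G\preceq H$ and $H\preceq G$. For observed nodes, write $v\sqsubseteq w$ if every maximal face containing $v$ also contains $w$. Let $K_G(w)$ be the smallest set $K\subseteq V$ that contains $\mathrm{pa}_G(w)$ and satisfies
$$v\sqsubseteq w\ \text{ and }\ \mathrm{pa}_G(v)\subseteq K\quad\Longrightarrow\quad v\in K. \tag{2}$$
These are the variables that $w$ sees or could recompute.

**Theorem 2.** *$G\equiv H$ if and only if the two graphs have the same faces and $K_G(w)=K_H(w)$ for all $w\in V$.*

A graph is **bow-free** if $\{v,w\}$ is never a face when $v\in\mathrm{pa}(w)$. For $v\not\sqsubseteq w$, we have $v\in K_G(w)$ exactly when $v\in\mathrm{pa}_G(w)$. This gives the following.

**Corollary 1.** *The equivalence class of $G$ determines all its faces. It also determines whether $v\in\mathrm{pa}_G(w)$ for every pair with $v\not\sqsubseteq w$, and so for every unconfounded pair. In particular:*

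1. *Equivalent bow-free graphs have the same projection.*
2. *A graph without hidden nodes is equivalent to no graph with a different projection, with or without hidden nodes.*

Some confounded edges are identified too. The instrumental variable graph, $1\to2\to3$ with $2\leftrightarrow3$, has $K(1)=\{1\}$, $K(2)=\{1,2,3\}$ and $K(3)=\{2,3\}$. No other projection with the same faces has these sets. On the other hand, $1\leftrightarrow2$ is equivalent to the same graph with $1\to2$ added, an instance of the edge-adding rule of [11].

## 4 Small Classifiers and Explicit Mechanisms

We now let mechanisms, generators and classifiers all be Boolean circuits, with uniform bits as noise. Some hardness assumption is unavoidable. If exact counting had small circuits, every complete DAG could mimic every small model. We use the following one.

**Assumption A.** For each $\delta\ge2$ there are a constant $c_0$ and polynomial-size circuits $h_1,\dots,h_\delta$ on $\{0,1\}^k$ such that, for large $k$:

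1. A polynomial-size circuit recovers every $t$ from $(h_1(t),\dots,h_\delta(t))$.
2. For each $i$ and each $s\ge k$, no circuit of size $s$ recovers $t$ from $(h_j(t))_{j\ne i}$ for more than $s^{c_0}$ strings $t$.

This assumption is strong. It asks for the level of one-wayness assumed by Wee [24], for $\delta$ related functions. It holds relative to a random oracle (Appendix D.2).

**Theorem 3.** *Under Assumption A, there is $c=c(d)>0$ such that every $G$ has a sequence of polynomial-size models, with laws $P_k$, satisfying the following for every $H$.*

*(a) If $G\preceq H$, then $P_k$ has an exact polynomial-size generator on $H$.*

*(b) If $G\not\preceq H$, then for every polynomial $s$ there is a polynomial $s'$ with this property. For large $k$, each generator $g$ on $H$ of size at most $s(k)$ admits a classifier $C$ of size at most $s'(k)$ with*
$$P_k(C=1)-Q_g(C=1)\ge c.$$

Say that $H$ **mimics** $G$ if every polynomial-size model on $G$ has a polynomial-size generator on $H$ against which every polynomial-size classifier has advantage $o(1)$. By Theorems 1(a) and 3, under Assumption A, *$H$ mimics $G$ if and only if $G\preceq H$.*

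For bow-free graphs, identifiability needs only the standard assumption.

**Theorem 4.** *If there are one-way functions secure against polynomial-size circuits, then two bow-free graphs that mimic each other have the same projection.*

### 4.1 Finite Samples and p-values

If some $g\in\mathcal G_H$ has the law of the data, Hoeffding's inequality and a union bound give
$$\Pr(\Delta(H)>\epsilon)\le|\mathcal C|\,e^{-2n\epsilon^2}.$$
This provides a p-value for each candidate.

Now take the models of Theorem 3. Use generators of size $s$, with $s$ large enough for part (a), and classifiers of size $s'$. Then $\log|\mathcal C|=O(s'\log s')$. With
$$n=O\big(c^{-2}(s'\log s'+\log(1/\alpha))\big)$$
samples, all the empirical acceptance probabilities have error below $c/2$, with probability at least $1-\alpha$. On that event, Algorithm 1 with $\tau=c/2$ accepts exactly the candidates with $G\preceq H$. The projection of $G$ is therefore returned, and every returned graph is equivalent to $G$.

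## 5 Conclusion and Future Work

For almost all mechanisms with long outputs, a small generator can mimic a causal model only if its wiring lets it recompute that model. This reduces the comparison of graphs with hidden variables to a path condition, and it identifies much more than CI relations do.

Three questions remain open. The first is whether Assumption A can be weakened for general graphs. The second is whether a version of Theorem 1(b) holds for random neural networks given explicitly, or for noisy measurements, whose noise a generator could use to pass messages. The third is when the search over candidates can be made efficient.

## Appendix A. Agreement Without a Common Cause – Proof of Lemma 1

Let $\delta=|D|$. Sets of size at most one are faces, so $2\le\delta\le d$. Since $D$ is not a face, each noise of $H$ occurs in at most $\delta-1$ of the tuples $\lambda_v$, $v\in D$.

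Write $p_t$ for the probability in the lemma. Finner's inequality, followed by the inequality of arithmetic and geometric means, gives
$$p_t^{1-1/d}\le p_t^{1-1/\delta}\le\prod_{v\in D}\Pr(t\in L_v)^{1/\delta}\le\frac1\delta\sum_{v\in D}\Pr(t\in L_v).$$
Summing over $t$ gives at most $M$. ∎

## Appendix B. Analysis of Small Generators – Proof of Theorem 1

### B.1 Proof of part (a)

For each $u\in W$, choose a node $a$ of $H$ with $D(u)\subseteq\mathrm{out}_H(a)$, and let it draw $\xi_u$. Hidden nodes of $H$ forward their inputs and their noise. Each observed $v$ then has the outputs of $\mathrm{pa}_H(v)$, and has $\xi_u$ for every $u\in B(v)$.

If $w\in B(v)$, then $\mathrm{in}(w)\subseteq B(v)\cup\mathrm{pa}_H(v)$. So $v$ can evaluate the mechanisms of $B(v)$ in the order of $G$, using at most $N$ calls. By induction along the order of $H$, its output is the value $X_v$ determined by $f$ and $\xi$. ∎

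### B.2 Proof of part (b)

Fix $u_*$ such that $D(u_*)$ is not a face of $H$.

We note that every $D(u)$ is nonempty. Among the observed descendants of $u$ in $G$, including $u$ itself if it is observed, let $v$ come first in a topological order of $H$. No path from $u$ to $v$ in $G$ meets $\mathrm{pa}_H(v)$, so $v\in D(u)$.

Fix one generator $g$ in the form (1), and let $f$ be uniformly random. Put
$$M=(mT+1)^N,\qquad \beta=M^{d+1}2^{-k/d},\qquad\gamma=m(N+dT)2^{-k}.$$
Bernoulli's inequality gives $\gamma\le\beta$ and $dN(T+1)2^{-k}\le\beta$. We will prove
$$\Pr_f\big(\omega(P_f,Q_g)>10\beta\big)\le2\cdot4^{-m}. \tag{3}$$
A union bound over the family then proves the theorem.

**Step 1: Two types of match.** Let $X=X(f,\xi)$ be the values of all the nodes of $G$. The **address** of $w$ is the entry $(X_{\mathrm{in}(w)},\xi_w)$ of the table $f_w$. Let $\lambda$ denote all the noise of the generator. The **run** of $v$ is the computation of $g_v^f(X_{\mathrm{pa}_H(v)},\lambda_v)$.

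Call $(\xi,\lambda)$ a **match** if the generator outputs $X_V$. Equivalently, the run of each $v$ outputs $X_v$.

The run of $v$ **names** $w\in W$ in either of two cases:

- it calls the table of a child of $w$ with the string $X_w$ in the argument position of $w$;
- $w=v$ and it outputs $X_v$.

A match is **lucky** if, for some $v\in V$ and $w\in W\setminus\mathrm{pa}_H(v)$, the run of $v$ names $w$ without having called the address of $w$ earlier. Otherwise it is **honest**.

We claim that
$$\text{in an honest match, the run of }v\text{ calls the address of every }u\in B(v). \tag{4}$$
The run names $v$, so it calls the address of $v$. A call to the address of $w$ names every $w'\in\mathrm{in}(w)$. So the address of $w'$ is also called, unless $w'\in\mathrm{pa}_H(v)$. Following backwards a path from $u$ to $v$ that avoids $\mathrm{pa}_H(v)$ proves (4).

**Step 2: Passing to $m$ samples.** For fixed $f$, define a measure $\mu$ on matches. At a match with output $x$, its density with respect to the product of the laws of $\xi$ and $\lambda$ is
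$$\frac{\min(P_f(x),Q_g(x))}{P_f(x)\,Q_g(x)},$$
with $0/0=0$. The total mass of $\mu$ is $\omega(P_f,Q_g)$. Its marginals are at most the laws of $\xi$ and $\lambda$. Write $\omega=\omega_{\rm lucky}+\omega_{\rm honest}$ for the masses of the two types, and let $\sigma$ denote either type.

A tuple of matches $(\xi^i,\lambda^i)_{i\le m}$ is **clean** if, for all $i<j$ and all $w$, the string $\xi^j_w$ differs from:

- $\xi^i_w$, and
- the noise argument of every call to $f_w$ in the runs of match $i$.

The earlier matches forbid at most $m(N+dT)$ pairs of a node and a noise value. They therefore exclude $\mu$-mass at most $\gamma$ for the next match. Hence the clean tuples whose matches all have type $\sigma$ have $\mu^{\otimes m}$-mass at least $(\omega_\sigma-\gamma)_+^m$.

For $\vec\xi=(\xi^1,\dots,\xi^m)$, let $\pi_\sigma(f,\vec\xi)$ be the probability, over independent $\lambda^1,\dots,\lambda^m$, of obtaining such a tuple. The two bounds on the marginals of $\mu$ give
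$$(\omega_\sigma-\gamma)_+^m\le\sum_{\vec\xi}\min\{2^{-Nkm},\ \pi_\sigma(f,\vec\xi)\}. \tag{5}$$
The sum runs over those $\vec\xi$ for which $\xi^1_w,\dots,\xi^m_w$ are distinct for every $w$.

**Step 3: Reversing the order of sampling.** Draw uniform tables $f'$ and uniform strings $x^i_w\in\{0,1\}^b$, for $i\le m$ and $w\in W$, all independently. Let $f[\vec\xi]$ be obtained from $f'$ by writing $x^i_w$ into the entry $(x^i_{\mathrm{in}(w)},\xi^i_w)$ of table $w$, for all $i$ and $w$.

For each fixed $\vec\xi$, the tables $f[\vec\xi]$ are uniformly distributed. To see this, go through the nodes in the order of $G$. The rewritten entries of table $w$ are distinct, their positions depend only on earlier nodes, and they receive fresh uniform strings.

By construction, $X(f[\vec\xi],\xi^i)=x^i$. Taking expectations in (5) term by term gives
$$\mathbb E_f(\omega_\sigma-\gamma)_+^m\le\mathbb E_{f',x}\sum_{\vec\xi}\min\{2^{-Nkm},\ \pi_\sigma(f[\vec\xi],\vec\xi)\}. \tag{6}$$
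We show that the right side is at most $\beta^m$ for both types.

**Step 4: Lucky matches.** Fix $\vec\xi$, $f'$ and $\lambda^1,\dots,\lambda^m$, so that only $x$ is random. Let $f^{(i)}$ be $f'$ with only samples $1,\dots,i$ written in. In a clean tuple, the runs of match $i$ never call the address of a later sample. They are therefore unchanged under $f^{(i)}$.

Let $A_i$ be the following event: under $f^{(i)}$, with node values $x^i$ and noises $\xi^i,\lambda^i$, the run of some $v$ names some $w\notin\mathrm{pa}_H(v)$ without first calling its address. This event depends only on $x^1,\dots,x^i$. A clean lucky tuple implies $A_1\cap\dots\cap A_m$.

Fix $v$ and $w$. In $f^{(i)}$, undo the writes of sample $i$ at $w$ and at the children of $w$. Neither the resulting tables nor the input $x^i_{\mathrm{pa}_H(v)}$ involve $x^i_w$. So the run on these tables is independent of $x^i_w$.

The true run agrees with this modified run until it calls the address of $w$ or names $w$, that step included. This is because any call to the address of a child of $w$ names $w$. The modified run proposes at most $T+1$ strings for $x^i_w$. A union bound over $v$ and $w$ gives
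$$\Pr(A_i\mid x^1,\dots,x^{i-1})\le dN(T+1)2^{-b}.$$
Since $b\ge(N+1)k$, the right side of (6) is at most
$$\big(2^{Nk}\,dN(T+1)\,2^{-b}\big)^m\le\beta^m.$$

**Step 5: Honest matches.** Fix $f'$ and $x$. Fix also a node $v$ and its noises $\lambda^1_v,\dots,\lambda^m_v$. Concatenate the $m$ runs of $v$ under $f[\vec\xi]$. They make at most $mT$ calls, and their inputs do not depend on $\vec\xi$.

The **record** of $v$ states, for each pair $(i,w)$, the position of the first call to the address of $w$ in sample $i$, or $0$ if there is no such call. There are at most $(mT+1)^{Nm}=M^m$ records.

The record determines all calls and answers, with no further knowledge of $\vec\xi$. Each call is determined by the earlier answers, and its answer is:

- $x^i_w$, if its position is the one recorded for $(i,w)$;
- the earlier answer, if it repeats an earlier call;
- the entry of $f'$, otherwise.

The address of $u$ in sample $i$ contains $\xi^i_u$. By (4), in an honest tuple the record of $v$ therefore determines $\vec\xi_u=(\xi^1_u,\dots,\xi^m_u)$ whenever $v\in D(u)$. This has two consequences.

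1. For each $v\in D(u_*)$ there is a list $L_v\subseteq\{0,1\}^{km}$ of size at most $M^m$ that contains $\vec\xi_{u_*}$ for every honest tuple. With $f'$ and $x$ fixed, it depends only on $\lambda^1_v,\dots,\lambda^m_v$.
2. Since every $D(u)$ is nonempty, the $d$ records together determine $\vec\xi$. So any given $\lambda^1,\dots,\lambda^m$ form an honest tuple with at most $M^{dm}$ values of $\vec\xi$.

Let $p_t=\Pr(t\in L_v\text{ for all }v\in D(u_*))$. Group the sum in (6) by $t=\vec\xi_{u_*}$, and use $\min(y,z)\le y^{1/d}z^{1-1/d}$. The sum is at most
$$\sum_t\min\{2^{-km},M^{dm}p_t\}\le2^{-km/d}M^{dm}\sum_tp_t^{1-1/d}\le2^{-km/d}M^{(d+1)m}=\beta^m.$$
The last inequality is Lemma 1, with the $m$ copies of each noise of $H$ treated as one variable.

**Step 6: Conclusion.** For each type, Markov's inequality gives $\Pr(\omega_\sigma>\gamma+4\beta)\le4^{-m}$. Since $\gamma\le\beta$, this proves (3). ∎

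## Appendix C. Equivalence Classes – Proof of Theorem 2

Let $B^\circ(w)=B(w)\cap V$. It consists of the observed nodes that reach $w$ along visible-parent edges of $G$ while avoiding $\mathrm{pa}_H(w)$. A node $u$ lies in $B(w)$ exactly when $\mathrm{out}_G(u)$ meets $B^\circ(w)$.

Hence $G\preceq H$ if and only if, for every maximal face $F$ of $G$, the set
$$F^+=\{w:B^\circ(w)\cap F\neq\emptyset\}$$
is a face of $H$. Since $F\subseteq F^+$, equivalent graphs have the same faces.

Assume from now on that the faces are the same. Then $G\preceq H$ means that $F^+=F$ for all maximal $F$. That is,
$$v\sqsubseteq w\quad\text{for all }w\in V\text{ and }v\in B^\circ(w). \tag{7}$$
Call a set $(G,w)$-closed if it satisfies (2). Note that $\sqsubseteq$ is reflexive and transitive.

**Necessity.** Suppose $G\equiv H$. Let $K$ be $(G,w)$-closed, and let $v\sqsubseteq w$ with $\mathrm{pa}_H(v)\subseteq K$. By (7), each $y\in B^\circ(v)$ satisfies $y\sqsubseteq w$. Also $\mathrm{pa}_G(y)\subseteq B^\circ(v)\cup\mathrm{pa}_H(v)$. Induction along the order of $G$ gives
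$$B^\circ(v)\subseteq K. \tag{8}$$
In particular $v\in K$, so $K$ is $(H,w)$-closed. By symmetry, the two graphs have the same closed sets.

Now apply (8) with $K=K_H(w)$ and $v=w$. We get
$$\mathrm{pa}_G(w)\subseteq B^\circ(w)\cup\mathrm{pa}_H(w)\subseteq K_H(w).$$
Thus $K_G(w)\subseteq K_H(w)$, and symmetry gives equality.

**Sufficiency.** Suppose $K_G=K_H$. Fix $w$ and put $S=K_H(w)\setminus\mathrm{pa}_H(w)$. Then $w\in S$.

Every $v\in S$ entered $K_H(w)$ by the closure rule, so $v\sqsubseteq w$ and $\mathrm{pa}_H(v)\subseteq K_H(w)$. By transitivity $K_H(w)$ is $(H,v)$-closed, and so it contains $K_H(v)$. Therefore
$$\mathrm{pa}_G(v)\subseteq K_G(v)=K_H(v)\subseteq S\cup\mathrm{pa}_H(w).$$
Following paths backwards from $w$ gives $B^\circ(w)\subseteq S$, which implies (7). Thus $G\preceq H$, and $H\preceq G$ follows by symmetry. ∎

## Appendix D. Small Classifiers – Proofs for Section 4

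### D.1 Proof of Theorem 3

Part (a) holds for any polynomial-size model, by the construction in Appendix B.1.

**The model.** The relation $G\preceq H$ depends on $H$ only through its projection. Let $H_1,\dots,H_J$ represent the projections for which it fails. Then $J\le J_d$, the number of all projections on $V$. The model has $J$ independent components, stored in separate slots of the node values.

For component $j$, choose $u$ such that $D=D(u)$, computed for $H_j$, is not a face of $H_j$. Take functions $(h_v)_{v\in D}$ from Assumption A. For each $v\in D$, fix a path in $G$ from $u$ to $v$ that avoids $\mathrm{pa}_{H_j}(v)$.

Node $u$ draws a uniform $t\in\{0,1\}^k$ and makes the component active with probability $1/2$. Every node on the path for $v$ has a slot for that path. The slot holds $h_v(t)$ if the component is active, and a blank symbol otherwise.

**The lists.** Let $H$ have the projection of $H_j$, and let $g$ be a generator on $H$ of size at most $s(k)$. Let $x(t)$ be the observed data when only component $j$ is active and its seed is $t$. Each $v\in D$ displays $h_v(t)$. So a polynomial-size circuit can test whether a data point has the form $x(t)$, and can recover $t$ if it does.

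For $v\in D$, put
$$L_v=\{t:\ g_v(x(t)_{\mathrm{pa}_H(v)},\lambda_v)=x(t)_v\}.$$
No node of $\mathrm{pa}_H(v)$ lies on the path for $v$. The input of $g_v$ is therefore assembled from blanks and the values $h_{v'}(t)$ with $v'\ne v$.

Hardwire $\lambda_v$, run $g_v$, and apply the recovery circuit. The resulting polynomial-size circuit recovers every $t\in L_v$ from $(h_{v'}(t))_{v'\neq v}$. By Assumption A, $|L_v|\le M$ for a polynomial $M(k)$ that does not depend on $g$ or $\lambda_v$. Lemma 1 gives
$$\sum_tQ_g(x(t))^{1-1/d}\le M.$$

**The classifier.** Put $\theta=(kM)^{-d}$, and call $t$ heavy if $Q_g(x(t))\ge\theta$. There are at most $1/\theta$ heavy strings. Let $C$ accept exactly the points $x(t)$ with $t$ not heavy. With the heavy strings hardwired, $C$ has polynomial size. Moreover,
$$Q_g(C=1)\le\theta^{1/d}M=\frac1k,\qquad P_k(C=1)\ge2^{-J}\big(1-2^{-k}/\theta\big).$$
For large $k$, the difference is at least $c=2^{-J_d-1}$. ∎

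### D.2 Assumption A relative to a random oracle

This is a variant of the known hardness of inverting random functions with advice [8, 24]. Let $h_1,\dots,h_{\delta-1}$ be independent random functions from $k$ bits to $k$ bits, available as oracle gates. Set
$$h_\delta(t)=t\oplus h_1(t)\oplus\dots\oplus h_{\delta-1}(t).$$
The sum of all $\delta$ values is $t$. For each $i$, the map $\psi(t)=(h_j(t))_{j\ne i}$ is a uniformly random function, and a call to it is equivalent to a call to the oracle.

Fix a circuit of size $s$, and let $\rho$ be the fraction of strings $t$ that it recovers from $\psi(t)$. Then $\mathbb E\rho^m$ is its probability of success on $m$ independent uniform strings.

Before any one of these trials, at most $m(s+1)$ entries of $\psi$ have been revealed. If the new $t$ is not among them, then $\psi(t)$ is a fresh uniform string, and the circuit learns nothing about $t$ until it calls $\psi$ there. Hence
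$$\mathbb E\rho^m\le\big((m+1)(s+1)2^{-k}\big)^m.$$

Choose $m\ge s$, with $m=O(s\log s)$, so that there are at most $2^m$ circuits of size $s$. By Markov's inequality, all of them recover at most $4(m+1)(s+1)$ strings, except with probability $2^{-m}$. Summing over $i$ and $s\ge k$ and applying the Borel–Cantelli lemma shows that Assumption A holds almost surely. The proof of Theorem 3 is unchanged when circuits have oracle gates. ∎

### D.3 Proof of Theorem 4

Let $\phi$ be one-way, and suppose that $H$ mimics $G$.

**Claim.** *Let $v\neq w$. If $v\in\mathrm{pa}_G(w)$ or $\{v,w\}$ is a face of $G$, then $v\in\mathrm{pa}_H(w)$ or $\{v,w\}$ is a face of $H$.*

The graph $G$ has a model in which $X_v$ is uniform, $X_w=\phi(X_v)$, and the other observed nodes are zero. With probability $1-o(1)$, a mimic also has these zeros and satisfies $\tilde X_w=\phi(\tilde X_v)$, since both conditions are easy to check.

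Suppose the conclusion fails. On the event just described, $\tilde X_w$ equals a fixed function of $\lambda_w$, and $\tilde X_v$ is computed by a polynomial-size circuit from $\tilde X_w$ and $\lambda_v$. The noises $\lambda_v$ and $\lambda_w$ are independent. For some fixed value of $\lambda_v$, this circuit therefore inverts $\phi$ at $\tilde X_w$ with probability $1-o(1)$. On real data it succeeds with probability $o(1)$. Testing for success distinguishes the two laws, which proves the claim.

**Parents.** Apply the claim to both orderings of a pair that is a face of $G$. Since $H$ is acyclic, the pair is a face of $H$. So two graphs that mimic each other have the same confounded pairs. If both are bow-free, the claim then shows that they have the same visible parents.

**Faces.** Let $F$ be a face of $G$. All its pairs are confounded in $H$, so no node of $F$ is a visible parent of another in $H$. Consider the model on $G$ in which the nodes of $F$ output a common fair bit and the other observed nodes are zero.

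In a mimic, let $L_v$ consist of the output of $v$ when all its visible parents are zero. For each $t\in\{0,1\}$, the probability that $t\in L_v$ for all $v\in F$ is at least $1/2-o(1)$. If $F$ were not a face of $H$, Lemma 1 with $M=1$ would give $2^{1/d}-o(1)\le1$, which is false. By symmetry, the two graphs have the same faces. ∎
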